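\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\Q}{\operatorname{\mathsf{Q}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\1}{\operatorname{\mathsf{1}}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{One Big Summand With Power-Like Tails:\\ The Order Of The Error Under Full And Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider identically distributed, suitably centered summands whose right tail is locally power-like of index $\al\in(0,2)$ and whose left tail is no heavier. We determine, up to constant factors, the conditional probability that a large deviation of their sum is not due to a single summand. This is done for independent summands and, in the worst case, for $k$-wise independent summands with any $k\ge2$. As a consequence, the sufficient conditions in a theorem of Pinelis are replaced by necessary and sufficient ones.
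\end{abstract}

\section{Introduction, summary, and discussion.}\label{intro}

Consider random variables $X_1,\dots,X_n$, each distributed as a random variable $X$ with law $F$, and their sum $S_n$. Fix $\al\in(0,2)$. For $x>0$ and $b,c\in(0,1]$, put $\ep:=nx^{-\al}$ and
\[
\cE:=\bigcup_{i=1}^n\Big\{X_i>x,\ |S_n-X_i|\le bx,\ \max_{j\ne i}|X_j|\le cx\Big\}.
\]

For independent summands attracted to a stable law, the comparison of large deviations of the sum with those of the largest summand goes back to Heyde \cite{heyde}. Pinelis \cite{pinelis} made the underlying picture precise as follows. If the $X_i$'s are independent and $F$ is symmetric, with a density of exact order $u^{-1-\al}$ as $u\to\infty$, then $\P(\cE\mid S_n>x)\to1$ provided that
\begin{equation}\label{eq:old}
\ep\to0,\qquad \ep=o(c^{2\al}),\qquad \ep=o(b^2c^{\al-2}).
\end{equation}

In the independent case, the relation $\P(S_n>x)\sim n\P(X>x)$ is known for wide classes of laws \cite{cline,dds}. Armend\'ariz and Loulakis \cite{al} approximated in total variation the conditional law of all the summands; see also \cite{bby}. Upper bounds on the errors were given by Vogel \cite{vogel} and, in a particular nonsymmetric case with $\al=1$, by Imbierski and Terhesiu \cite{it}. First-order tail asymptotics for stationary regularly varying sequences were obtained in \cite{jak,dh,mw}. The criterion in \cite[Theorem~3.1]{mw} involves a condition on pairs and a bound on truncated sums, which already suggests that the first-order asymptotics need little independence.

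Here we find the exact order of $1-\P(\cE\mid S_n>x)$ as a function of $n$, $x$, $b$, $c$, and the amount of independence. We write $A\lesssim B$, or $B\gtrsim A$, if $A\le CB$ with a constant $C$ depending only on $\al$ and $F$. We write $A\asymp B$ if $A\lesssim B\lesssim A$, and $A\wedge B:=\min(A,B)$. Our assumptions on $F$ are that, for some $h>0$ and all large $u$,
\begin{equation}\label{eq:F1}
\P(u<X\le u+h)\asymp u^{-1-\al},\qquad \P(X<-u)\lesssim u^{-\al},
\end{equation}
and that
\begin{equation}\label{eq:F2}
\E X=0\ \text{ if }\al>1,\qquad \sup_{u>0}|\E X\1(|X|\le u)|<\infty\ \text{ if }\al=1.
\end{equation}
These conditions hold for the laws considered in \cite{pinelis}, and they also allow nonsymmetric and lattice laws.

For $k\in\{2,3,\dots,\infty\}$, let $\cP_k$ be the set of all joint laws $\P$ of $(X_1,\dots,X_n)$ with marginals $F$ under which any $k$ or fewer of the $X_i$'s are independent. Thus $\cP_\infty$ contains only the product law. Put
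\[
\Delta_k:=\sup_{\P\in\cP_k}\big(1-\P(\cE\mid S_n>x)\big).
\]
Let $L:=n\wedge\ep^{-1}$ and, for $s\ge1$,
\[
\psi(s):=\begin{cases}1&\text{if }\al<1,\\ \ln(es)&\text{if }\al=1,\\ s^{\al-1}&\text{if }\al>1,\end{cases}
\qquad
\beta_k:=\begin{cases}\psi(L)&\text{if }k=2,\\ 1&\text{if }k\ge3.\end{cases}
\]
Finally, define $\rho_k$ by the following table:
\[
\renewcommand{\arraystretch}{1.8}
\begin{array}{c|c|c|c}
\rho_k&\al<1&\al=1&\al>1\\ \hline
4\le k\le\infty&\ep&\ep\ln\frac1\ep&\ep^{1/\al}\\
k=3&\ep&\ep\ln\frac1\ep&\ep^{1/\al}+\big(\ep^{\frac{2-\al}{\al-1}}\wedge\ep n^{2\al-3}\big)\\
k=2&\ep&\ep\ln\frac1\ep\,\ln L&\big(\ep^{\frac{2-\al}{2\al-1}}\wedge\frac nx\big)+\big(\ep^{\frac{2-\al}{\al}}\wedge\ep n^{2\al-2}\big)
\end{array}
\]
Note that $\ep+\ep^{1/\al}\lesssim\rho_\infty\lesssim\rho_k$ for $n\ge2$ and $\ep\le1/2$, and that $\rho_k\to0$ uniformly in $n$ as $\ep\to0$.

\begin{theorem}\label{th}
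Suppose that $\al\in(0,2)$ and that $F$ satisfies \eqref{eq:F1} and \eqref{eq:F2}. Then there is $\ep_0>0$, depending only on $\al$ and $F$, such that
\begin{equation}\label{eq:main}
\Delta_k\asymp1\wedge\Big(\frac{\ep}{c^\al}+\frac{\beta_k\,\ep}{b^\al}+\rho_k\Big)
\end{equation}
for all $k\in\{2,3,\dots,\infty\}$, all $n\ge2$ and $x>0$ with $\ep\le\ep_0$, and all $b,c\in(0,1]$.
\end{theorem}

The case $n=1$ is omitted because the error then vanishes. The quantity $\rho_k$ also measures how well the whole conditional law can be described. Let
\[
\Q:=\frac1n\sum_{i=1}^n\P(\,\cdot\mid X_i>x).
\]
For independent summands, this is the approximating law of \cite{al}.

\begin{proposition}\label{prop}
Under the conditions of Theorem~\ref{th},
\[
\sup_{\P\in\cP_k}\Big|\frac{\P(S_n>x)}{n\P(X>x)}-1\Big|\lesssim\rho_k
\qquad\text{and}\qquad
\sup_{\P\in\cP_k}d_{\mathrm{TV}}\big(\P(\,\cdot\mid S_n>x),\Q\big)\asymp\rho_k,
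\]
where $d_{\mathrm{TV}}$ is the total variation distance.
\end{proposition}

\begin{remark}\label{rem:iff}
Let $n\ge2$ and $\ep\to0$. For $k\ge3$, and in particular for independent summands, $\Delta_k\to0$ if and only if
\begin{equation}\label{eq:new}
\ep=o\big((b\wedge c)^\al\big).
\end{equation}
Conditions \eqref{eq:old} imply \eqref{eq:new}, because $c^{2\al}\le c^\al$, and $b^2c^{\al-2}\le b^\al$ when $b\le c$. So Theorem~\ref{th} contains the theorem of \cite{pinelis}, and it lowers the threshold for $c$ from $\ep^{1/(2\al)}$ to $\ep^{1/\al}$. (Where the approximation of \cite{al} applies, the qualitative criterion \eqref{eq:new} for independent summands can also be read off from it.)

For $k=2$, the necessary and sufficient conditions are $\ep=o(c^\al)$ and $\ep\psi(L)=o(b^\al)$. Since $\ep\psi(1/\ep)\to0$, these conditions still allow $b,c\to0$. Hence pairwise independence is enough for a single summand to account for the deviation in the entire zone $n=o(x^\al)$. However, the other summands may add up to more: if $\al>1$ and $n\ge1/\ep$, the threshold for $b$ becomes $\ep^{(2-\al)/\al}$. \qed
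\end{remark}

\begin{remark}\label{rem:golden}
By comparing exponents, we see that the least $k$ for which $\Delta_k\asymp\Delta_\infty$, uniformly in $n,x,b,c$ as in Theorem~\ref{th}, is
\[
2\ \text{ if }\al<1,\qquad 3\ \text{ if }1\le\al\le\tfrac{1+\sqrt5}2,\qquad 4\ \text{ if }\tfrac{1+\sqrt5}2<\al<2.
\]
For example, if $\al=7/4$ and $n\ge\ep^{-2}$, then $\rho_2$, $\rho_3$, $\rho_4$ have the orders $\ep^{1/10}$, $\ep^{1/3}$, $\ep^{4/7}$. \qed
\end{remark}

\begin{remark}\label{rem:vogel}
For independent integer-valued summands with $\P(X=\pm j)$ proportional to $j^{-1-\al}$, the bound on the relative error in \cite[Theorem~2.3]{vogel} is $O(\ep^{1/(1+\al)-\eta})$ for every $\eta>0$. Proposition~\ref{prop} raises the exponent to $1\wedge(1/\al)$, with a logarithmic factor at $\al=1$. For $\al=3/2$ and $x\asymp n$, \cite[Example~2.6]{vogel} bounds the total variation distance to a slightly modified version of $\Q$ by $O(n^{-1/10+\eta})$, whereas the distance to $\Q$ has the exact order $n^{-1/3}$. On the other hand, \cite{vogel} treats general slowly varying factors, local probabilities, and $\al\ge2$, which we do not. The first estimate in Proposition~\ref{prop} is claimed only as an upper bound, since errors of opposite signs may cancel there. \qed
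\end{remark}

\begin{remark}\label{rem:two}
The restriction $\al<2$ cannot be dropped for pairwise independent summands, even at levels $x$ of order $n$. If \eqref{eq:F1} holds with $\al\ge2$, then for every sufficiently large fixed $t$ and $x=nt$ we have $\liminf_{n\to\infty}\Delta_2>0$, even with $b=c=1$. This is shown at the end of Section~\ref{proofs}. \qed
\end{remark}

\section{Proofs.}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{th}]
Three lemmas give the upper bound. They refine the truncation approach used in \cite{pinelis}. Two further lemmas provide the dependent summands needed for the lower bound.

Throughout, $\ep_0$ is taken small enough, after all other constants have been chosen. In particular, $x$ is large. Put $a:=n^{1/\al}$, so that $a/x=\ep^{1/\al}$. A number is called dyadic if it equals $2^{-j}$ for an integer $j\ge0$.

By \eqref{eq:F1}, $\P(|X|>v)\lesssim v^{-\al}$ for all $v>0$. Also, there is $u_0\ge1$ such that, for $v\ge u_0$,
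\begin{equation}\label{eq:local}
\P(X>v)\asymp v^{-\al},\qquad F((v,v+l])\asymp lv^{-1-\al}\quad(u_0\le l\le v),
\end{equation}
and the upper bound on $F((v,v+l])$ holds for all $l\ge1$. Integrating the tail bound and using \eqref{eq:F2}, we get, for $0<t\le y$,
\begin{equation}\label{eq:mom}
\begin{gathered}
|\E X\1(|X|\le t)|\lesssim t^{1-\al},\qquad \E X^2\1(|X|\le t)\lesssim t^{2-\al},\\
\E(|X|\wedge y)\1(|X|>t)\lesssim y^{1-\al}\psi(y/t).
\end{gathered}
\end{equation}
Let $T_t:=\sum_jX_j\1(|X_j|\le t)$ and $\bar T_t:=T_t-\E T_t$. For at most $n$ pairwise independent summands with law $F$,
\begin{equation}\label{eq:T}
|\E T_t|\lesssim nt^{1-\al},\qquad \Var T_t\lesssim nt^{2-\al},
\end{equation}
and hence
\begin{equation}\label{eq:tail}
\P\Big(\max_j|X_j|>y\ \text{ or }\ \Big|\sum_jX_j\Big|>y\Big)\le1\wedge\Big(n\P(|X|>y)+\frac{\E T_y^2}{y^2}\Big)\lesssim ny^{-\al}.
\end{equation}
Without any independence, Markov's inequality for $\sum_j(|X_j|\wedge y)\1(|X_j|>t)$ gives
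\begin{equation}\label{eq:M}
\P\Big(\sum_j|X_j|\1(|X_j|>t)>y/2\Big)\lesssim ny^{-\al}\psi(y/t)\qquad(0<t\le y).
\end{equation}
We shall also use the inequality $s^{\al-1}\le\psi(s)$, valid for all $s\ge1$.

For $q\in(0,1]$, let $\chi_2(q):=\psi(n\wedge q^{-1})$, and let $\chi_k(q):=1$ if $k\ge3$. In the next three lemmas, $\P\in\cP_k$ is arbitrary.

\begin{lemma}\label{lem:jump}
Let $q\in(0,1]$ and $y\in(0,x]$, and let $J\subseteq(x/2,\infty)$ be a Borel set with $nF(J)\lesssim q$. Then
\[
\P\big(X_i\in J\text{ and }|S_n-X_i|>y\text{ for some }i\big)\lesssim q\,\big(1\wedge ny^{-\al}\chi_k(q)\big).
\]
\end{lemma}

\begin{proof}
The probability is at most $nF(J)$. So we may assume that $\theta:=ny^{-\al}\chi_k(q)$ is smaller than a suitable constant. If $k\ge3$ then, given $X_i\in J$, the other summands are pairwise independent with law $F$, and \eqref{eq:tail} gives the result.

Let $k=2$. Put $K:=n\wedge q^{-1}$ and $t:=y/(4K)<x/2$. If $X_i\in J$ and $|S_n-X_i|>y$, then
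\[
\sum_{j\ne i}|X_j|\1(|X_j|>t)>y/2\qquad\text{or}\qquad |T_t|>y/2.
\]
Given $X_i\in J$, each of the other summands has law $F$. By \eqref{eq:M}, the first alternative therefore contributes $\lesssim q\theta$ after summation over $i$.

The second alternative does not involve $i$. It is impossible if $K=n$, since then $|T_t|\le y/4$. If $K=1/q$, then \eqref{eq:T} gives $|\E T_t|\lesssim y\theta$, so that $|\E T_t|\le y/4$. By Chebyshev's inequality, $\P(|T_t|>y/2)\lesssim ny^{-\al}K^{\al-2}\le q\theta$.
\end{proof}

\begin{lemma}\label{lem:nojump}
We have $\P(S_n>x,\ \max_iX_i\le x/2)\lesssim\ep\rho_k$.
\end{lemma}

\begin{proof}
For $t\in(0,x/2)$, put $W_i:=X_i\1(t<X_i\le x/2)$ and $W:=\sum_iW_i$. By \eqref{eq:mom}, $\E W\lesssim x\ep\psi(x/t)$. On the event in question, $S_n\le T_t+W$. So it is enough to bound $\P(W>3x/4)$ and $\P(T_t>x/4)$. Note that $W>3x/4$ implies $W-W_i>x/4$ for every $i$.

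\emph{The case $k=2$.} Take $K:=n\wedge\ep^{-1/\al}$ and $t:=x/(4K)$. If $W>3x/4$, then $\sum_{i\ne j}W_iW_j>3x^2/16$. Hence
\[
\P(W>3x/4)\lesssim(\E W)^2/x^2\lesssim\ep^2\psi(K)^2.
\]
If $K=n$, then $T_t\le x/4$. Otherwise $t=a/4$, and \eqref{eq:T} gives
\[
\P(T_t>x/4)\lesssim(a/x)^2=\ep^2K^{2\al-2}\le\ep^2\psi(K)^2.
\]
By the table, $\ep\psi(K)^2\lesssim\rho_2$, which settles this case.

\emph{The case $k\ge3$.} Take $t:=a$. Then $\E W\lesssim x\rho_\infty$, so that $\E W\le x/8$. Given $X_i$, the sum $W-W_i$ has pairwise independent terms, mean at most $x/8$, and variance $\lesssim nx^{2-\al}$. By Chebyshev's inequality,
\[
\frac{3x}4\,\P(W>3x/4)\le\sum_i\E W_i\1(W-W_i>x/4)\lesssim\ep\E W\lesssim x\ep\rho_\infty.
\]
Since $|\E T_a|\lesssim a$, it remains to bound $\P(\bar T_a>x/8)$. If $\al\le1$, this probability is $\lesssim\ep^{2/\al}\le\ep^2$ by \eqref{eq:T}. If $k\ge4$, then $\E\bar T_a^4\lesssim na^{4-\al}+(na^{2-\al})^2=2a^4$, and the probability is $\lesssim\ep^{4/\al}\le\ep^2$.

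Suppose finally that $k=3$ and $\al>1$. Put $K:=n\wedge\ep^{-1/(\al-1)}$, and note that $\ep K^{2\al-3}\le\rho_3$. Let $t_j:=2^{-j}a$, and let $m\ge0$ be the least integer with $t_m\le x/(32K)$. Then $m\lesssim\ln(1/\ep)$ and
\[
\bar T_a=\bar T_{t_m}+\sum_{j=0}^{m-1}Z_j,\qquad Z_j:=\bar T_{t_j}-\bar T_{t_{j+1}}.
\]
If $K=n$, then $|\bar T_{t_m}|\le2nt_m\le x/16$. Otherwise, by \eqref{eq:T},
\[
\P(\bar T_{t_m}>x/16)\lesssim\ep K^{\al-2}=\ep^2K^{2\al-3}\le\ep\rho_3.
\]
Each $Z_j$ is a sum of centered, $3$-wise independent, identically distributed variables $Y_1,\dots,Y_n$ with $\E|Y_1|^r\lesssim t_j^{r-\al}$ for $r=1,2,3$. Since $t_j^\al\le n$,
\[
\E|Z_j|^3\le\sum_i\E|Y_i|Z_j^2=n\E|Y_1|^3+n(n-1)\E|Y_1|\,\E Y_1^2\lesssim n^2t_j^{3-2\al}.
\]
The inequalities of Markov and Minkowski now yield
\[
\P\Big(\sum_{j<m}Z_j>x/16\Big)\lesssim\frac{n^2}{x^3}\Big(\sum_{j<m}t_j^{1-2\al/3}\Big)^3.
\]
If $\al>3/2$, we sum the geometric progression, using $t_j>x/(32K)$ for $j<m$, and get a bound of order $\ep^2K^{2\al-3}\le\ep\rho_3$. If $\al\le3/2$, we use $t_j\le a$ and get $m^3\ep^{3/\al}\lesssim\ep^{1+1/\al}$.
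\end{proof}

Let $N$ be the number of indices $i$ with $X_i>x$.

\begin{lemma}\label{lem:L1}
We have $\E|N-\1(S_n>x)|\lesssim\ep\rho_k$. In particular, $\P(S_n>x)\asymp\ep$.
\end{lemma}

\begin{proof}
The second claim follows from the first, since $\E N\asymp\ep$. For the first, note that
\[
\E|N-\1(S_n>x)|\le\E N(N-1)+\P(S_n>x,\ N=0)+\P(S_n\le x,\ N\ge1),
\]
and $\E N(N-1)\lesssim\ep^2$. Outside the event of Lemma~\ref{lem:nojump}, each of the last two events implies that, for some $i$,
\[
X_i>x/2\quad\text{and}\quad|S_n-X_i|\ge|X_i-x|.
\]
By \eqref{eq:local}, the probability that $|X_i-x|\le2a$ for some $i$ is $\lesssim\ep^{1+1/\al}$. The rest of $(x/2,\infty)$ is covered by $J_1:=(2x,\infty)$ and the sets
\[
J_u:=\{v>x/2:\ ux<|v-x|\le2ux\},\qquad u\in[\ep^{1/\al},1/2]\text{ dyadic}.
\]
We have $nF(J_u)\lesssim\ep u$. By Lemma~\ref{lem:jump} with $q=\ep u$ and $y=ux$, it suffices to show that
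\[
\Sigma:=\sum_uu\,\big(1\wedge\ep u^{-\al}\chi_k(\ep u)\big)\lesssim\rho_k,
\]
where the sum is over all dyadic $u\in[\ep^{1/\al},1]$.

If $k\ge3$ or $\al<1$, then $\Sigma\le\ep\sum_uu^{1-\al}\lesssim\rho_\infty$. If $k=2$ and $\al=1$, then $\chi_2(\ep u)\le\psi(L^2)\lesssim\ln L$, whence $\Sigma\lesssim\ep\ln(1/\ep)\ln L$. If $k=2$ and $\al>1$, then
\begin{equation}\label{eq:two}
\ep u^{-\al}\chi_2(\ep u)=\Big(\frac{n/x}u\Big)^\al\wedge\Big(\frac{\ep^{(2-\al)/(2\al-1)}}u\Big)^{2\al-1}.
\end{equation}
For fixed $r>1$, we have $\sum_uu\,(1\wedge(d/u)^r)=O(d)$ uniformly in $d>0$. Applying this to each term of the minimum in \eqref{eq:two}, we get
\begin{equation}\label{eq:delta}
\Sigma\lesssim\delta:=\ep^{\frac{2-\al}{2\al-1}}\wedge\frac nx.
\end{equation}
Since $\delta\le\rho_2$, the lemma follows.
\end{proof}

We turn to the constructions, for which we assume $\al\ge1$. Call a summand a \emph{jump} if its absolute value exceeds $x/2$. Put $p:=\P(|X|>x/2)$, so that $(1-p)^n\ge1/2$. Let $G$ be the conditional law of $X$ given $|X|\le x/2$.

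\begin{lemma}\label{lem:cluster}
There are an integer $K_0\ge2$ and a real $\theta_0\in(0,1)$, depending only on $\al$ and $F$, with the following property. Suppose that $K$ is an integer and
\begin{equation}\label{eq:adm}
K_0\le K\le n,\qquad0<y\le x,\qquad\theta:=ny^{-\al}\psi(K)\le\theta_0.
\end{equation}
Then there is an interval $B=(t,x/2]$ such that $\la:=nG(B)$ satisfies $\la\asymp K\theta$ and $\la\le K/8$. Moreover, if $K\le m\le n$, the sum of $m$ independent variables, $K$ of them with law $G(\,\cdot\mid B)$ and the others with law $G(\,\cdot\mid\mathbb R\setminus B)$, exceeds $y$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
Put $t:=\kappa y(K\psi(K))^{-1/\al}$. We choose the constant $\kappa\ge2$ first, then $K_0$, then $\theta_0$. We have
\begin{equation}\label{eq:t}
t\le\kappa y/K,\qquad nt^{-\al}=\kappa^{-\al}K\theta,\qquad t^{-\al}\le\theta,\qquad nt^{1-\al}\le\theta y.
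\end{equation}
So we can ensure that $t\le y/4$, $t\sqrt K\le x/2$, $t\ge u_0$, and $F([-t,t])\ge1/2$. By \eqref{eq:local}, $G(B)\asymp t^{-\al}$. This gives the claims about $\la$ when $\theta_0$ is small.

We next show that the first $K$ variables add up to more than $2y$ with probability at least $1/2$. If $\al>1$, this is clear, since $Kt=\kappa y$. Let $\al=1$, let $V$ have law $G(\,\cdot\mid B)$, and put $V':=V\1(V\le t\sqrt K)$. Applying \eqref{eq:local} to the intervals $(2^jt,2^{j+1}t]$, and using \eqref{eq:mom}, we get
\[
\E V'\gtrsim t\ln K,\qquad\E V'^2\lesssim t^2\sqrt K,
\]
with constants independent of $\kappa$. By Chebyshev's inequality, the sum of $K$ independent copies of $V'$ exceeds $K\E V'/2\gtrsim\kappa y$ with probability $1-O(K^{-1/2})$. It is therefore enough to take $\kappa$, and then $K_0$, large.

The law of the other $m-K$ variables is $F$ conditioned on $[-x/2,t]$, a set of probability at least $1/2$ that contains $[-t,t]$. So, for our $t$, these variables satisfy \eqref{eq:mom}, and hence \eqref{eq:T} and \eqref{eq:M}. In view of \eqref{eq:t} and the bound $\psi(y/t)\lesssim\psi(K)$, their sum is less than $-y$ with probability $\lesssim\theta$. For small $\theta_0$, this probability is at most $1/2$. The two groups of variables are independent, so the lemma follows.
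\end{proof}

The next lemma uses the standard description of exchangeable $k$-wise independent indicators by the first $k$ moments of their sum; see \cite{bgp,pyy}.

\begin{lemma}\label{lem:constr}\leavevmode
\begin{enumerate}
\item[\rm(i)] Let $K\le n-1$, and let $(K,y_l,\theta_l)$ satisfy \eqref{eq:adm} for $l=1,\dots,s$. Let $A_1,\dots,A_s\subseteq(x/2,\infty)$ be disjoint intervals, put $q_l:=nF(A_l)$, and suppose that $\sum_lq_l(K+1/\theta_l)\lesssim1$. Then there is a law in $\cP_2$ under which, for each $l$, the following event has probability $\gtrsim q_l\theta_l$: there is exactly one jump, it lies in $A_l$, and the other summands add up to more than $y_l$.
\item[\rm(ii)] Let \eqref{eq:adm} hold with $y=x$. Then, for some law in $\cP_2$,
\[
\P(S_n>x,\ N=0)\gtrsim\frac{\theta}{K+1/\theta}.
\]
\item[\rm(iii)] There is a constant $C_1$ such that, if \eqref{eq:adm} holds with $y=x$ and $K\theta\ge C_1$, then $\P(S_n>x,\ N=0)\gtrsim\theta^2/K$ for some law in $\cP_3$.
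\end{enumerate}
\end{lemma}

\begin{proof}
Take $B$ from Lemma~\ref{lem:cluster}, and put $\pi:=G(B)=\la/n\le1/8$. Let $m\in\{n-1,n\}$ with $m\ge K$, and let $H$ be a random element of $\{0,\dots,m\}$ with $\E H=m\pi$. Define a random vector $\cV_m(H)$ in $\mathbb R^m$ as follows. Given $H$, select $H$ of the $m$ positions uniformly at random. Then fill all the positions independently, using $G(\,\cdot\mid B)$ for the selected ones and $G(\,\cdot\mid\mathbb R\setminus B)$ for the others. Every coordinate has law $G$, and every pair of coordinates has law
\[
G\otimes G+\tau\,\nu\otimes\nu,\qquad\nu:=G(\,\cdot\mid B)-G(\,\cdot\mid\mathbb R\setminus B),
\]
where
\[
\tau=\frac{\E H(H-1)}{m(m-1)}-\pi^2=\frac{\Var H-m\pi(1-\pi)}{m(m-1)}.
\]

We use two choices of $H$. Let $H^+$ equal $K$ with probability $m\pi/K\asymp\theta$, and $0$ otherwise. Its coefficient $\tau^+=\pi(K-1)/(m-1)-\pi^2$ satisfies $0\le\tau^+\le2\pi K/n$. By Lemma~\ref{lem:cluster}, the coordinates of $\cV_m(H^+)$ add up to more than $y$ with probability $\gtrsim\theta$.

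For $m=n$, let $H^-$ have mean $\la$ and take values in $\{\lfloor\la\rfloor,\lfloor\la\rfloor+1\}$. If $\la\le1$, its coefficient is $\tau^-=-\pi^2$. If $\la>1$, then $\Var H^-\le1/4$ gives $\tau^-\le-\pi/(2n)$. Thus $\tau^-<0$ and
\begin{equation}\label{eq:ratio}
\frac{\tau^+}{|\tau^-|}\le\frac{4K}{1\wedge\la}\lesssim K+\frac1\theta.
\end{equation}

In each part we start with independent summands. Given the positions and the values of the jumps, the remaining summands are then independent with law $G$. We change only this conditional law.

(i) Attach the index $l$ to the objects built from $(K,y_l)$. If there is exactly one jump and it lies in $A_l$, then with probability $\eta$ replace the other summands by $\cV_{n-1}(H_l^+)$. If there are no jumps, select at most one index $l$, each with probability
\[
w_l:=\eta\,\frac{(n-2)F(A_l)}{1-p}\,\frac{\tau_l^+}{|\tau_l^-|},
\]
and replace all the summands by $\cV_n(H_l^-)$. In all other cases, change nothing. By \eqref{eq:ratio}, we have $\sum_lw_l\le1$ if $\eta\in(0,1)$ is a small enough constant.

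Consider the law of a pair $(X_i,X_j)$ with $i\ne j$. Its restriction to the set where at least one of the two is a jump has not changed, because all the inserted coordinates have law $G$. On the complement of this set, the law has changed by
\[
\sum_l\Big[(n-2)F(A_l)(1-p)^{n-1}\eta\,\tau_l^++(1-p)^nw_l\,\tau_l^-\Big]\,\nu_l\otimes\nu_l=0.
\]
So the new law belongs to $\cP_2$. The $l$th event has probability $\gtrsim q_l(1-p)^{n-1}\eta\,\theta_l\gtrsim q_l\theta_l$.

(ii) If there are no jumps, replace the summands by $\cV_n(H^+)$ with probability $w:=|\tau^-|/(\tau^++|\tau^-|)$, and by $\cV_n(H^-)$ otherwise. Since $w\tau^++(1-w)\tau^-=0$, the laws of pairs do not change. Now $\P(S_n>x,\ N=0)\gtrsim w\theta$, and it remains to use \eqref{eq:ratio}.

(iii) Let $\mu$ be the binomial law with parameters $n$ and $\pi$. Put $z_0:=0$, $z_2:=\lfloor\la\rfloor$, and $z_4:=K$. If $C_1$ is large, then so is $\la$. By the Berry--Esseen inequality, each of the intervals
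\[
[z_2-2\sqrt\la,\ z_2-\sqrt\la],\qquad[z_2+\sqrt\la,\ z_2+2\sqrt\la]
\]
then has $\mu$-measure $\gtrsim1$. Also, both intervals lie in $[\la/2,2\la]\subseteq(0,K/4]$. Let $z_1$ and $z_3$ be independent, with the law $\mu$ conditioned on the first and the second interval, respectively.

Let $\sigma$ be the random signed measure with mass $1/\prod_{j\ne i}(z_i-z_j)$ at $z_i$, for $i=0,\dots,4$. Integration against $\sigma$ is a fourth divided difference, so it annihilates all polynomials of degree at most $3$. The only negative masses of $\sigma$ are at $z_1$ and $z_3$, and their absolute values are $\lesssim1/(\la^2K)$. The mass at $K$ is at least $K^{-4}$. Averaging over $z_1$ and $z_3$, we see that
\[
\mu+\eta\la^2K\,\E\sigma
\]
is a probability measure on $\{0,\dots,n\}$ for a small enough constant $\eta>0$. It has the same first three moments as $\mu$, and its mass at $K$ is $\gtrsim\la^2/K^3\asymp\theta^2/K$.

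Let $H$ have this law. Any $r\le3$ given positions are then all selected with probability $\pi^r$, so the coordinates of $\cV_n(H)$ are $3$-wise independent with law $G$. If there are no jumps, replace the summands by $\cV_n(H)$. The laws of triples do not change, and Lemma~\ref{lem:cluster} gives the required bound.
\end{proof}

It remains to assemble these estimates. Put
\[
D:=\P(\{S_n>x\}\setminus\cE),\qquad D_0:=\P(S_n>x,\ N=0)\le D.
\]
By Lemma~\ref{lem:L1}, $1-\P(\cE\mid S_n>x)\asymp D/\ep$ for every $\P\in\cP_2$.

\emph{The upper bound.} Suppose that $S_n>x$ and $\cE$ fails. Then $N=0$, or else there is an index $i$ with $X_i>x$ for which $|S_n-X_i|>bx$ or $\max_{j\ne i}|X_j|>cx$. Lemma~\ref{lem:L1}, Lemma~\ref{lem:jump} with $q=\ep$, and pairwise independence bound these three possibilities, and give
\[
D\lesssim\ep\rho_k+\beta_k\ep^2b^{-\al}+\ep^2c^{-\al}.
\]
This is the upper bound in \eqref{eq:main}.

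For the lower bound, each term in \eqref{eq:main} may be attained by a different law in $\cP_k$.

\emph{The lower bound for independent summands.} By \eqref{eq:tail}, there is a constant $C_0\ge2u_0$ such that the probability in \eqref{eq:tail} is at most $1/2$ whenever $y\ge C_0a$. Let $C_0a\le y\le x/8$, and let $A\subseteq(x/2,\infty)$ be an interval. For $i\ne j$, consider the event that $X_i\in A$, that $X_j\in(2y,4y]$, and that the other $n-2$ summands and their sum all lie in $[-y,y]$. These events are disjoint, so their union has probability at least
\begin{equation}\label{eq:pair}
\tfrac12\,n(n-1)F(A)F((2y,4y])\asymp nF(A)\,ny^{-\al}.
\end{equation}
On each of them, $X_i$ is the only jump, $X_j>y$, and $S_n-X_i>y$.

For $C_0\ep^{1/\al}\le u\le1/8$, put
\[
I_u:=(x-ux,\ x-ux/2],\qquad\text{so that}\quad nF(I_u)\asymp\ep u.
\]
If the only jump lies in $I_u$ and the other summands add up to more than $ux$, then $S_n>x$ and $N=0$. For dyadic $u$, the intervals $I_u$ are disjoint. Summing \eqref{eq:pair} over such $u$, with $A=I_u$ and $y=ux$, we get
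\begin{equation}\label{eq:D0}
D_0\gtrsim\ep^2\sum_uu^{1-\al}\asymp\ep\rho_\infty.
\end{equation}
We also have
\[
D\gtrsim\ep\,\big(1\wedge\ep(b\wedge c)^{-\al}\big).
\]
Indeed, if $b\wedge c\le1/8$, apply \eqref{eq:pair} with $A=(x,\infty)$ and $y=\max((b\wedge c)x,C_0a)$. Otherwise, use \eqref{eq:D0}.

The product law belongs to every $\cP_k$. So \eqref{eq:main} is now proved for $k\ge4$, for $\al<1$, and for $k=3$ with $\al\le3/2$, where $\rho_3\asymp\rho_\infty$.

\emph{The lower bound for $k=3$ and $\al>3/2$.} Take $y=x$ and $K:=\lfloor n\wedge(\theta_0/\ep)^{1/(\al-1)}\rfloor$. Then $\theta=\ep K^{\al-1}\le\theta_0$, and the second term of $\rho_3$ is $\asymp\ep K^{2\al-3}$. If $K\theta=\ep K^\al<C_1$, this term is $\lesssim\ep^{3/\al-1}\le\rho_\infty$, and \eqref{eq:D0} suffices. Otherwise $K\ge K_0$, since $\ep$ is small, and Lemma~\ref{lem:constr}(iii) gives $D_0\gtrsim\ep^2K^{2\al-3}$.

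\emph{The lower bound for $k=2$ and $\al\ge1$.} If $n\le K_0$, then $\beta_2\asymp1$ and $\rho_2\asymp\rho_\infty$, so the product law suffices. Let $n>K_0$. Since $\ep$ is small, every value of $K$ chosen below is at least $K_0$.

We first treat the term containing $b$. Take $K:=\lfloor L\rfloor-1$ and $A_1:=(x,\infty)$. Let $y_1$ be the least $y\ge bx$ with $ny^{-\al}\psi(K)\le\theta_0$. Then $y_1\le x$, because $\ep\psi(1/\ep)$ is small. Moreover,
\[
q_1\asymp\ep,\qquad\theta_1\asymp1\wedge\beta_2\ep b^{-\al}\gtrsim\ep,\qquad q_1(K+1/\theta_1)\lesssim1.
\]
Lemma~\ref{lem:constr}(i) gives $D\gtrsim\ep\,(1\wedge\beta_2\ep b^{-\al})$.

To obtain $\rho_2$ for $\al=1$, keep the same $K$. Use the intervals $I_u$ with $y_u:=ux$, for all dyadic $u\in[\sqrt\ep,1/8]$. Then $q_u\asymp\ep u$, and $\theta_u\asymp(\ep/u)\ln L\le\sqrt\ep\,\ln(1/\ep)$ is small. Also,
\[
\sum_uq_u(K+1/\theta_u)\lesssim\sum_u(u+u^2)\lesssim1.
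\]
Lemma~\ref{lem:constr}(i) gives $D_0\gtrsim\sum_uq_u\theta_u\asymp\ep^2\ln(1/\ep)\ln L=\ep\rho_2$.

Now let $\al>1$. The first term of $\rho_2$ is the number $\delta\ge\ep^{1/\al}$ defined in \eqref{eq:delta}. The expression in \eqref{eq:two} equals $1$ at $u=\delta$. Fix a constant $C_2\ge C_0$ with $C_2^{-\al}\le\theta_0$, and take
\[
K:=\lfloor n\wedge(\ep\delta)^{-1}\rfloor-1,\qquad A_1:=I_{C_2\delta},\qquad y_1:=C_2\delta x.
\]
Then $1\lesssim\theta_1\le C_2^{-\al}$, $q_1\asymp\ep\delta$, and $q_1(K+1/\theta_1)\lesssim1$. Lemma~\ref{lem:constr}(i) gives $D_0\gtrsim\ep\delta$.

For the second term of $\rho_2$, take $y=x$ and $K:=\lfloor n\wedge\ep^{-1/\al}\rfloor$. Then $\theta=\ep K^{\al-1}\le\ep^{1/\al}$ and $K\le1/\theta$. Lemma~\ref{lem:constr}(ii) gives
\[
D_0\gtrsim\theta^2\asymp\ep\,\big(\ep^{\frac{2-\al}\al}\wedge\ep n^{2\al-2}\big).
\]
All the terms in \eqref{eq:main} have now been attained, and Theorem~\ref{th} follows.
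\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Since $\E N=n\P(X>x)\asymp\ep$, the first estimate follows from Lemma~\ref{lem:L1}. The laws $\P(\,\cdot\mid S_n>x)$ and $\Q$ have the densities $\1(S_n>x)/\P(S_n>x)$ and $N/\E N$ with respect to $\P$. By the same lemma, the $L^1$ distance between these densities is at most
\[
\frac{\E|N-\1(S_n>x)|+|\E N-\P(S_n>x)|}{\E N}\lesssim\rho_k.
\]
Conversely, $\Q(N=0)=0$, so the total variation distance is at least $\P(N=0\mid S_n>x)\asymp D_0/\ep$. In the proof of Theorem~\ref{th}, every term of $\rho_k$ was attained through a lower bound on $D_0$. Hence $\sup_{\P\in\cP_k}D_0\gtrsim\ep\rho_k$, as required.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:two}]
Fix $t>0$ with $\P(X>t)\le1/16$, and put $x:=nt$ and $B:=(t,x/2]$. For large $n$, the number $\pi=G(B)$ is at most $1/8$ and is bounded away from $0$, and $(1-p)^n\ge1/2$. Carry out the construction in the proof of Lemma~\ref{lem:constr}(ii) with this $B$ and $K=n$. Neither the pairwise independence of the resulting summands nor the first inequality in \eqref{eq:ratio} depends on $\al$, and that inequality shows that $nw$ is bounded away from $0$. All the summands lie in $B$ with probability at least $(1-p)^nw\pi$, and then $S_n>x$ and $N=0$. So $nD_0$ is bounded away from $0$. On the other hand, $\P(\cE)\le n\P(X>nt)=O(1/n)$, because $\al\ge2$. Therefore
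\[
1-\P(\cE\mid S_n>x)\ge\frac{D_0}{D_0+\P(\cE)}
\]
is bounded away from $0$.
\end{proof}

\end{document}
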